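# On the sign patterns that force butterfly and multi-loop behavior in Preisach operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the signs of a Preisach weighting function, whatever its magnitude, guarantee a butterfly loop, that is, a non-degenerate hysteresis loop of zero signed area. For measurable weighting functions that are bounded on bounded sets, this happens exactly when the function is nonnegative on the relays of one input range and nonpositive on those of another, without vanishing almost everywhere on either. This removes the moment conditions, the two-sided structure and the monotone boundary from the criterion of Vasquez-Beltran, Jayawardhana and Peletier. For weighting functions that are also nonzero almost everywhere, we determine the sign patterns that guarantee multi-loop behavior.

## I. Introduction

The Preisach operator [2]–[4] describes hysteresis as a weighted superposition of relays. When the weights have a single sign, all its loops have the same orientation. The strain of a piezoelectric or magnetostrictive material, however, often traces a butterfly loop, whose subloops have opposite orientations. A Preisach model of such a material needs weights of both signs, and one would like to know how these signs should be placed.

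Several descriptions of butterfly loops are available. Drinčić, Tan and Bernstein [5] relate them to simple loops through unimodal maps of the output. Butterfly loops of Duhem operators are studied in [7], and self-crossings of memristor loops in [8]. The work closest to ours is that of Vasquez-Beltran, Jayawardhana and Peletier [1], which develops [6]. Their main criterion [1, Proposition 3.2] yields a loop of zero signed area under three hypotheses:

- the weighting function has one positive and one negative domain;
- the curve between these domains is monotonically decreasing;
- the partial first moments of the weighting function diverge.

The last hypothesis excludes every compactly supported weighting function. They also treat antisymmetric two-sided weights, remark that monotonicity is not necessary, and give a multi-loop criterion in terms of the vanishing of certain integrals [1, Proposition 4.6].

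In this work we replace the three hypotheses by one condition on signs, and we show that no weaker condition on signs suffices. Our weighting functions are measurable and bounded on bounded sets. Call an input range *positive* if the relays that it switches have nonnegative weights, not almost all zero, and define *negative* ranges likewise. Theorem 3.8 states that a positive and a negative range together force uncountably many loops of zero signed area, whatever the other weights are. If either kind of range is missing, then some weighting function with the same signs has no such loop. For weighting functions that are nonzero almost everywhere, Theorem 4.3 gives the corresponding classification for multi-loop behavior.

The difficulty is that the signed area can change sign because a loop collapses to a curve, with no butterfly ever appearing (Example 3.10). The intermediate value theorem is therefore not enough. We overcome this with a maximum principle for two integrals of the Everett function. Its proof uses a Morse–Sard type lemma (cf. [9]) and a parity argument of the kind known from the mountain-climbing problem [10]. Both are proved here in the form needed.

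Section II fixes the notation. Sections III and IV treat butterfly and multi-loop operators, respectively, and Section V concludes.

## II. Preliminaries

**Notation.** We write $x^\pm=\max(\pm x,0)$ and $\|(a,b)\|=|a|+|b|$. The Preisach plane is $P=\{(\alpha,\beta)\mid\alpha>\beta\}$. For $a\le c\le b$ we put
$$T(a,b)=\{(\alpha,\beta)\mid a<\beta<\alpha<b\},\qquad \Omega(a,c,b)=\{(\alpha,\beta)\mid a<\beta<c<\alpha<b\}.$$

### A. The Preisach operator

A *weighting function* is a Borel function $\mu:P\to\mathbb R$ that is bounded on bounded sets. The relay $(\alpha,\beta)$ switches to $+1$ when the input exceeds $\alpha$, and to $-1$ when the input falls below $\beta$. The output of the Preisach operator $\mathcal P$ is the integral of the relay states against $\mu$. Only its increments matter here, so no integrability at infinity is needed.

A *range* is a pair $(a,b)$ with $a\le b$, which we also regard as the interval $[a,b]$. It is *trivial* if $a=b$. Consider a periodic input that rises from $a$ to $b$ and falls back once per period. After the first period, only the relays in $T(a,b)$ switch, up to a null set. In terms of the Everett function [3]
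$$E(a,b)=2\iint_{T(a,b)}\mu\,d\alpha\,d\beta,$$
the outputs on the rising and falling branches at input value $c$ are $y_0+E(a,c)$ and $y_0+E(a,b)-E(c,b)$, for a constant $y_0$. The *gap* between the branches is
$$g(a,c,b)=E(a,b)-E(a,c)-E(c,b)=2\iint_{\Omega(a,c,b)}\mu\,d\alpha\,d\beta. \tag{1}$$
The signed area of the orbit, counted positively when counterclockwise, is
$$\mathbb A(a,b)=\int_a^b g(a,c,b)\,dc=2\iint_{T(a,b)}(\alpha-\beta)\,\mu\,d\alpha\,d\beta. \tag{2}$$
These formulas underlie [1, Lemmas 3.1 and 4.3].

### B. Butterfly and multi-loop operators

A range is *flat* if $g(a,\cdot,b)\equiv0$. Trivial ranges are flat. The orbit of a range is a hysteresis loop in the sense of [1, Definition 2.5] exactly when the range is not flat. Thus [1, Definitions 2.6 and 4.2] take the following form.

**Definition 2.1.** A range is *balanced* if it is not flat and $\mathbb A=0$. The operator $\mathcal P$ is a *butterfly operator* if it has a balanced range. It is a *multi-loop operator* if some gap function $g(a,\cdot,b)$ has a zero between two points at which it is nonzero.

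**Definition 2.2.** A range $(a,b)$ is *positive* (resp. *negative*) if $\mu\ge0$ (resp. $\mu\le0$) a.e. on $T(a,b)$ and $\mu$ does not vanish a.e. there. Two weighting functions have the same *sign pattern* if their signs, taken in $\{-1,0,1\}$, agree a.e.

## III. Preisach Butterfly Operator

We first establish a criterion for ranges that can be contracted in the following way.

**Definition 3.1.** A range is *shrinkable in an interval $I$* if it can be joined to a trivial range by a continuous path of ranges in $I$ on which every flat range has $E=0$.

Fix a nondegenerate compact interval $I$. After rescaling the input and the output, we may assume that $I=[0,1]$ and $|\mu|\le1$ on $T(0,1)$. Let
$$\Delta=\{(a,b)\mid 0\le a\le b\le1\},$$
let $Z\subset\Delta$ be the compact set of flat ranges, and write $r=b-a$. Define
$$H(a,b)=\int_a^bE(a,c)\,dc,\qquad V(a,b)=\int_a^bE(c,b)\,dc .$$
The function $E$ is 2-Lipschitz in each variable. Moreover,
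$$\mathbb A=rE-H-V,\qquad |E|\le r^2,\qquad |H|,\,|V|\le r^3/3. \tag{3}$$

**Lemma 3.2.** *The set $E(Z)$ has Lebesgue measure zero.*

*Proof.* Let $(a,b)\in Z$ and $a\le c\le c'\le b$. Inclusion–exclusion and flatness give
$$E(c,c')-E(a,b)=2\int_{c'}^b\!\int_a^c\mu\,d\beta\,d\alpha-E(a,c)-E(c',b).$$
Hence $|E(c,c')-E(a,b)|\le(c-a+b-c')^2$. Applying this to the intersection of two flat ranges, we obtain
$$|E(z)-E(z')|\le\|z-z'\|^2\qquad(z,z'\in Z). \tag{4}$$
For disjoint ranges, (4) follows from $|E|\le r^2$.

Divide $[0,1]^2$ into $N^2$ equal squares, and each square into $k^2$ equal cells. Suppose that every cell of a square meets $Z$. Then any two points of $Z$ in this square are joined by a chain in $Z$ with at most $2k$ steps, each of length at most $3/(kN)$. By (4), the values of $E$ on this part of $Z$ lie in an interval of length $18/(kN^2)$.

Every other square that meets $Z$ contains a cell lying in $\{0<\operatorname{dist}(\cdot,Z)\le2/N\}$. The area of this set tends to zero as $N\to\infty$. For fixed $k$ there are therefore $o(N^2)$ such squares, and each contributes an interval of length at most $4/N^2$. Thus $E(Z)$ has measure at most $18/k$ for every $k$. ∎

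The next four lemmas prepare a proof by contradiction. They are stated under the following assumption.

> **(N)** There is no connected component of $\Delta\setminus Z$ on which $\mathbb A$ takes both signs.

Choose $\sigma:\Delta\setminus Z\to\{-1,1\}$, constant on components, with $\sigma\mathbb A\ge0$. Let $K\subset\Delta$ be the union of two fixed paths as in Definition 3.1. Take $t\in(0,1/16)$ with $\pm t^2\notin E(Z)$, and put $\varepsilon=t^3$. By Lemma 3.2, $t$ can be arbitrarily small.

To avoid boundary cases, we reflect $\Delta$ in the lines $a=0$ and $b=1$. This produces the square
$$Q=\{(a,b)\mid |a|+|1-b|\le1\},$$
with center $o=(0,1)$. Functions of a range are extended to $Q$ through the folding map $\pi(a,b)=(|a|,1-|1-b|)$, which sends $\partial Q$ to the trivial ranges. We now enclose in polygons the flat ranges on which $E$ is not small.

**Lemma 3.3.** *There are finitely many disjoint closed polygonal discs $D_j\subset\operatorname{int}Q$, with boundaries $\gamma_j$, having the following properties.*

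*(a) All edges have slope $\pm1$, and the family is invariant under both reflections.*

*(b) On each $\gamma_j$, the sign $\sigma$ is defined and constant, $|E|>t^2$, and $E$ oscillates by at most $\varepsilon$. The gap function of every range in $\pi(\gamma_j)$ is bounded by $\varepsilon$ in absolute value.*

*(c) The compact set $S=\Delta\setminus\bigcup_j\operatorname{int}D_j$ contains $K$ and all trivial ranges of $\Delta$, and $|E|\le t^2$ on $S\cap Z$.*

*Proof.* Let $F=\{z\in\pi^{-1}(Z)\mid |E(z)|>t^2\}$. By the choice of $t$, both $F$ and $\pi^{-1}(Z)\setminus F$ are compact. Also, $F$ misses $K$ and $\partial Q$. By Lemma 3.2 there is a finite set $\Theta\subset\mathbb R\setminus E(Z)$ that contains $\pm t^2$ and meets every subinterval of $[-1,1]$ of length $\varepsilon$.

Let $O$ be the open $\eta$-neighborhood of $F$. For small $\eta$, the set $O$ lies in $\operatorname{int}Q$ and misses both $K$ and $\pi^{-1}(Z)\setminus F$. We may also assume that the gap functions are bounded by $\varepsilon$ on $O$ and that $E(O)$ misses $\Theta$. Then $|E|>t^2$ on $O$, and $E$ oscillates by at most $\varepsilon$ on each component of $O$.

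Cover $F$ by the interiors of finitely many closed $\|\cdot\|$-balls of radius $\eta/3$, whose centers form a symmetric subset of $F$. Increase the common radius slightly, so that no two balls touch without overlapping. The boundary of their union consists of disjoint simple closed polygons in $O\setminus F$. Let the $\gamma_j$ be the outermost ones.

Properties (a) and (b) follow, because each $\pi(\gamma_j)$ is connected and misses $Z$. The interiors of the discs cover $F$. The paths in $K$ reach $\partial Q$ and meet no $\gamma_j$, so they lie in $S$. This proves (c). ∎

Note that $\gamma_j\cap\Delta\subset S$, and that $r>t$ on $\gamma_j$ by (3).

Let $w,w'\in\gamma_j$ lie on a line parallel to an axis. If the line is $a=\text{const}$, their *chord* is the range whose endpoints are the second coordinates of $\pi(w)$ and $\pi(w')$. If the line is $b=\text{const}$, we use the first coordinates. By (1) and Lemma 3.3(b),
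$$|E|\le2\varepsilon\quad\text{at every chord.} \tag{5}$$
We call the pair $w,w'$ *good* if its chord belongs to $S$.

**Lemma 3.4.** *Suppose that a ray from $z\in\gamma_j$, parallel to an axis, starts by entering $\operatorname{int}D_j$. Then it contains a point $z'\in\gamma_j$, different from $z$, such that the pair $z,z'$ is good.*

*Proof.* Fix the direction of the ray, and consider pairs of points of $\gamma_j$ on a common line of this direction. Since $2\varepsilon<t^2$, (5) shows that a chord never lies on a polygon. Goodness is therefore a locally constant property of such pairs. Every pair $w,w$ is good.

A line of the given direction meets $\gamma_j$ in finitely many points, at each of which the polygon either crosses or only touches the line. For $w\in\gamma_j$, let $n(w)$ be the number of crossing points on the ray from $w$, in the given direction, that do not form a good pair with $w$.

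Move $w$ slightly along $\gamma_j$. Each other crossing point on its line is replaced by one nearby crossing point, and each other touching point by none or two. The new points lie on the same side of $w$ as the point they replace, and have the same goodness. All remaining intersections are close to $w$ and form good pairs with it. Hence the parity of $n$ is constant on $\gamma_j$.

A supporting line of $\gamma_j$ has no crossing points, so $n$ is always even. The ray from $z$ starts inside $D_j$ and ends outside it. It therefore has an odd number of crossing points other than $z$, and one of them forms a good pair with $z$. ∎

A sign $s\in\{-1,1\}$ is *admissible* at $z\in\Delta$ if $z\in Z$ or $s=\sigma(z)$. In both cases $s\mathbb A(z)\ge0$. Let $\lambda\ge0$ be the least number such that
$$sH\ge-\lambda r^{5/2},\qquad sV\ge-\lambda r^{5/2} \tag{6}$$
at all points of $S$, for all admissible signs $s$. Each sign is admissible on a closed set, and $H/r^{5/2}$ and $V/r^{5/2}$ extend continuously by zero to $r=0$. Hence, if $\lambda>0$, equality is attained in one of the inequalities (6) at a nontrivial range.

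Combining (3) and (6), we find that on $S$
$$r\,sE\ge s\mathbb A-2\lambda r^{5/2}\qquad(s\text{ admissible}), \tag{7}$$
$$\max(\tau H,\tau V)\le r(\tau E)^++\lambda r^{5/2}\qquad(\tau=\pm1). \tag{8}$$
Indeed, (8) follows from (6) when $-\tau$ is admissible. When $\tau$ is admissible, it follows from (6) and $\tau(H+V)\le r\tau E$.

Good pairs let us pass over a disc without any information about its interior. Let $z_1=(a,b_1)$ and $z_2=(a,b_2)$ be a good pair in $\gamma_j\cap\Delta$, with $\ell=b_2-b_1>0$. By (1),
$$H(z_2)-H(z_1)=\ell E(z_2)-V(b_1,b_2)-\int_{b_1}^{b_2}g(a,c,b_2)\,dc .$$
Applying (5) and (8) at the chord, together with Lemma 3.3(b), we obtain
$$|H(z_2)-H(z_1)-\ell E(z_i)|\le\lambda\ell^{5/2}+4\varepsilon\ell,\qquad i=1,2. \tag{9}$$
The reflection $(a,b)\mapsto(1-b,1-a)$ interchanges $H$ and $V$. Thus (9) holds with $V$ in place of $H$ for a good pair $z_1=(a_1,b)$, $z_2=(a_2,b)$ with $\ell=a_1-a_2>0$.

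We can now prove the maximum principle.

**Lemma 3.5.** *We have $\lambda\le t^{1/4}$.*

*Proof.* Assume $\lambda>0$. By the reflection above and the symmetry $\mu\mapsto-\mu$, we may suppose that $+1$ is admissible at a nontrivial range $z=(a,b)\in S$ with $H(z)=-\lambda r^{5/2}$. By (3),
$$\sqrt r\ge3\lambda. \tag{10}$$

*Case 1: $z\notin Z$.* Then $\sigma=1$ near $z$. By (7),
$$\partial_b\big(H+\lambda r^{5/2}\big)=E+\tfrac52\lambda r^{3/2}\ge\tfrac12\lambda r^{3/2}>0\quad\text{at }z.$$
So the points $(a,b')$ with $b'$ slightly smaller than $b$ violate (6), and they cannot belong to $S$. Hence $z$ lies on some $\gamma_j$, and the ray of decreasing $b$ enters $\operatorname{int}D_j$.

Lemma 3.4 gives a good partner $z_1=(a,b_1)\in\gamma_j\cap\Delta$ with $b_1<b$. Here $\sigma(z_1)=1$. Put $r_1=b_1-a>t$ and $\ell=r-r_1$. From (6), (7) and (9),
$$-\lambda r^{5/2}\ge-\lambda r_1^{5/2}-2\lambda r_1^{3/2}\ell-\lambda\ell^{5/2}-4\varepsilon\ell .$$
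On the other hand, $r^{5/2}=\sqrt r\,(r_1^2+2r_1\ell+\ell^2)$ implies
$$r^{5/2}-r_1^{5/2}-2r_1^{3/2}\ell-\ell^{5/2}\ge(\sqrt r-\sqrt{r_1})\,r_1^2\ge\tfrac12\ell t^2 .$$
Therefore $\lambda\le8\varepsilon/t^2=8t\le t^{1/4}$.

*Case 2: $z\in Z$.* If $r<2t$, the claim follows from (10). So let $r\ge2t$. Since $\mathbb A(z)=0$ and $|E(z)|\le t^2$,
$$V(z)\ge\lambda r^{5/2}-t^2. \tag{11}$$
Flatness gives $E(c,b)=E(z)-E(a,c)$. Hence $|E(c,b)|\le2t^2$ for $a\le c\le a+t$.

Let $a_2$ be the largest $c\in[a,a+t]$ with $(c,b)\in S$. If $a_2=a+t$, put $a_1=a_2$. Otherwise $(a_2,b)$ lies on a polygon and the ray of increasing $a$ enters its interior. Lemma 3.4 then gives a good partner $(a_1,b)\in S$, and $a_1>a+t$ by maximality.

In either case, $r_1=b-a_1$ and $\ell=a_1-a_2$ satisfy
$$t\le r_1\le r-t,\qquad \ell\le r-r_1,\qquad |E(a_1,b)|\le3t^2 .$$
We apply (9) for $V$ when $\ell>0$, and (8) at $(a_1,b)$. Since $4\varepsilon\le2t^2$, this gives
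$$\begin{aligned}V(z)&=\int_a^{a_2}E(c,b)\,dc+V(a_2,b)\\&\le2t^2(a_2-a)+\big(4t^2\ell+\lambda\ell^{5/2}\big)+\big(3t^2r_1+\lambda r_1^{5/2}\big)\\&\le4t^2+\lambda\big(r_1^{5/2}+(r-r_1)^{5/2}\big).\end{aligned}$$
Furthermore,
$$r^{5/2}-r_1^{5/2}-(r-r_1)^{5/2}\ge2\sqrt r\,r_1(r-r_1)\ge t\,r^{3/2}.$$
Comparison with (11) yields $\lambda r^{3/2}\le5t$. By (10), $27\lambda^4\le5t$, and the claim follows. ∎

The last lemma shows that positivity of $E$ propagates to larger ranges.

**Lemma 3.6.** *Let $0<h\le1$ and $\lambda+4\varepsilon\le h^2/64$. Suppose that $(a,b)\in S$ and $E(a,b)\ge h$. Then at least one of the following holds:*

*(i) $(a,1)\in S$ and $E(a,1)\ge h^2/64$;*

*(ii) some $\gamma_j$, on which $E\ge h^2/64$, contains a point with first coordinate $a$ and a point with second coordinate $1$.*

*Proof.* Put $\psi(x)=\frac h4\min(x,\frac h4)$ and
$$Y=\{y\in[b,1]\mid(a,y)\in S,\ H(a,y)\ge\psi(y-b)-\lambda\}.$$
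This set is compact, and it contains $b$ by (8) with $\tau=-1$. Let $y=\max Y$, and let $k$ be the right derivative of $\psi$ at $y-b$. We claim that
$$E(a,y)\ge k+h^2/32. \tag{12}$$
If $y-b<h/4$, then $k=h/4$, and the Lipschitz bound gives $E(a,y)\ge h/2$. Otherwise $k=0$ and $H(a,y)\ge h^2/16-\lambda$, so (8) gives $E(a,y)\ge h^2/16-2\lambda$. Both cases imply (12).

If $y=1$, then (i) holds. If $y<1$, then (12) shows that the inequality defining $Y$ persists slightly beyond $y$. By maximality, $(a,y)$ lies on some $\gamma_j$, and the ray of increasing $b$ enters $\operatorname{int}D_j$. On this polygon $E\ge h^2/32-\varepsilon\ge h^2/64$.

Let $(a,y')$, with $y'>y$, be the good partner given by Lemma 3.4. If $y'\le1$, then (9), (12) and the concavity of $\psi$ give
$$H(a,y')\ge H(a,y)+k(y'-y)\ge\psi(y'-b)-\lambda .$$
This contradicts the maximality of $y$. Hence $y'>1$, and (ii) holds. ∎

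We now drop assumption (N).

**Proposition 3.7.** *Suppose that two ranges $z_+$ and $z_-$ are shrinkable in a compact interval $I$, and that $\mathbb A(z_+)>0>\mathbb A(z_-)$. Then $I$ contains uncountably many balanced ranges.*

*Proof.* Normalize as above, and suppose first that (N) holds. Let $K$ consist of shrinking paths for $z_+$ and $z_-$. Put
$$h=\tfrac12\min\big(|\mathbb A(z_+)|,|\mathbb A(z_-)|\big),\qquad h_1=h^2/64,$$
and choose $t$ so small that $t^{1/4}+4t^3\le h_1^2/64$. Then $z_\pm\in S$. By (7) and Lemma 3.5, $E(z_+)\ge h$ and $E(z_-)\le-h$.

If $o$ belongs to a disc $D_j$, let $e$ be the constant sign of $E$ on $\gamma_j$. Otherwise let $e$ be the sign of $E(o)$. We show that $e=1$.

Apply Lemma 3.6 at $z_+$. In either alternative, using Lemma 3.3(a) in the second, we obtain a point $(a',1)\in S$ with $E(a',1)\ge h_1$. At this point, apply the reflected version of Lemma 3.6, in which the first coordinate decreases to $0$. There are two possibilities.

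- We have $o\in S$ and $E(o)>0$. If $o$ belongs to a disc, it lies on the boundary of that disc. So $e=1$.
- Some $\gamma_j$ on which $E>0$ meets both lines $a=0$ and $b=1$. The polygons are disjoint and form a symmetric family, so $\gamma_j$ equals both of its reflections. Hence $D_j$ is invariant under the half-turn about $o$. By Brouwer's fixed point theorem, $o\in D_j$. So again $e=1$.

The same argument for $-\mu$, with the same discs and starting from $z_-$, gives $e=-1$. This contradiction shows that (N) fails.

Thus some path in $\Delta\setminus Z$ joins a range with $\mathbb A>0$ to one with $\mathbb A<0$. Contract this path slightly toward an interior point of $\Delta$, and take a thin neighborhood of it. We obtain a connected open subset of the plane, consisting of non-flat ranges, on which $\mathbb A$ takes both signs. Such a set remains connected when countably many points are removed. Therefore $\mathbb A$ has uncountably many zeros in it. ∎

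Our main result is the following.

**Theorem 3.8.** *Let $\mu$ be a weighting function, that is, a Borel function on $P$ that is bounded on bounded sets.*

*(i) If $\mu$ has a positive range and a negative range, then $\mathcal P$ is a butterfly operator. The smallest interval containing these two ranges contains uncountably many balanced ranges.*

*(ii) If $\mu$ has no negative (resp. no positive) range, then there is a weighting function with the same sign pattern all of whose hysteresis loops have positive (resp. negative) signed area.*

*Consequently, a sign pattern forces butterfly behavior if and only if it has both a positive and a negative range.*

*Proof.* (i) Let $(a,b)$ be a positive range. Then $\mathbb A(a,b)>0$ by (2). If a subrange is flat, its signed area is zero. By (2), $\mu$ then vanishes a.e. on the triangle of this subrange, so $E=0$ there. Thus $(a,b)$ is shrinkable in $[a,b]$. The same holds for a negative range, and Proposition 3.7 applies.

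(ii) Suppose that there is no negative range; the other case is symmetric. Put
$$\nu=\frac{\mu}{1+|\mu|}\,e^{-|\alpha|-|\beta|},$$
and let $\mathbb A_+$ be the area function (2) of $\nu^+$. It is continuous, bounded and nondecreasing under inclusion of ranges. Choose $k>0$ with $2k\iint_P(\alpha-\beta)\nu^-\le\frac12$, and define
$$\tilde\mu(\alpha,\beta)=\nu^+(\alpha,\beta)-k\,\mathbb A_+(\beta,\alpha)\,\nu^-(\alpha,\beta).$$

At a density point $(\alpha,\beta)$ of $\{\mu<0\}$, the triangle $T(\beta,\alpha)$ meets $\{\mu<0\}$ in positive measure. Since the range $(\beta,\alpha)$ is not negative, this triangle also meets $\{\mu>0\}$ in positive measure. Hence $\mathbb A_+(\beta,\alpha)>0$, and $\tilde\mu$ has the sign pattern of $\mu$.

By monotonicity, the area function of $\tilde\mu$ is at least $\frac12\mathbb A_+$. If $\mathbb A_+(a,b)=0$, then $\tilde\mu=0$ a.e. on $T(a,b)$, and the range is flat. Every non-flat range therefore has positive signed area. ∎

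The function $\tilde\mu$ is continuous wherever $\mu$ is, so the classification also holds within the piecewise continuous weighting functions.

Recall from [1] that $\mu$ is *two-sided* if a simple curve $B$ divides $P$ into two domains, with $\mu\ge0$ on one and $\mu\le0$ on the other.

**Corollary 3.9.** *The operator $\mathcal P$ is a butterfly operator in each of the following cases.*

*(a) The function $\mu$ extends continuously to the line $\alpha=\beta$ and takes both signs on it.*

*(b) The function $\mu$ is two-sided with $B$ monotonically decreasing, and for no $x\in\mathbb R$ does it vanish a.e. on $P\cap\{\beta>x\}$ or on $P\cap\{\alpha<x\}$. It suffices to check this at one point $x_0$ such that $\beta\le x_0\le\alpha$ on $B$.*

*Proof.* In case (a), small ranges around the two points are positive and negative, respectively.

In case (b), the intervals $[\beta,\alpha]$ with $(\alpha,\beta)\in B$ are nested, so a point $x_0$ exists. The connected sets $P\cap\{\beta>x_0\}$ and $P\cap\{\alpha<x_0\}$ miss $B$. Each line $\alpha-\beta=\text{const}$ meets $B$ at most once, so every point of $P\setminus B$ is joined within $P\setminus B$ to one of these sets. They therefore lie on opposite sides of $B$. Hence, for large $n$, one of the ranges $(x_0,x_0+n)$ and $(x_0-n,x_0)$ is positive and the other is negative. ∎

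The moment conditions of [1, Proposition 3.2] are imposed along every line parallel to an axis, so they imply the non-vanishing in (b). That proposition is thus a special case of Theorem 3.8.

The next two examples show the role of flat ranges.

**Example 3.10.** Let $\mu=1-2(\alpha-\beta)$, which is two-sided with an increasing boundary. By (1),
$$g(a,c,b)=2(b-c)(c-a)\big(1-(b-a)\big).$$
Loops with $b-a<1$ are counterclockwise, and loops with $b-a>1$ are clockwise. The ranges with $b-a=1$ are flat. Hence both orientations occur, but $\mathcal P$ is neither a butterfly nor a multi-loop operator. In particular, shrinkability cannot be dropped from Proposition 3.7.

**Example 3.11.** Let $\mu=12\alpha\beta(\alpha^2-\beta^2)$, so that $E(a,b)=(b^2-a^2)^3$. The positive ranges lie in $[0,\infty)$ and the negative ranges lie in $(-\infty,0]$. All ranges $(-b,b)$ are flat. Every path from a positive to a negative range therefore passes through a flat range, and the intermediate value theorem does not by itself give a hysteresis loop of zero area. Theorem 3.8 nevertheless provides uncountably many balanced ranges in every neighborhood of the input value $0$.

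## IV. Preisach Multi-loop Operator

The signed area is an integral over a triangle, whereas the gap is an integral over a rectangle. Accordingly, the sign condition for multi-loop behavior involves rectangles and the segments into which they can degenerate. Put $P_\pm=\{\pm\mu>0\}$.

**Definition 4.1.** A Borel set $M\subset P$ is *exposed* if at least one of the following holds.

- **(R)** Up to a null set, $M$ contains a rectangle $\Omega(a,c,b)$ with $a<c<b$.
- **(L)** For all $c$ in a set of positive measure, $M$ contains almost all of a segment $\{(\alpha,c)\mid c<\alpha<c+\delta\}$ or $\{(c,\beta)\mid c-\delta<\beta<c\}$. Here $\delta>0$ may depend on $c$.

**Lemma 4.2.** *If $P_+$ is exposed, then there are $c\in\mathbb R$ and a continuous path of ranges $(a(s),b(s))$, $0\le s\le1$, starting at $(c,c)$, such that $g(a(s),c,b(s))>0$ for $s>0$.*

*Proof.* Under (R), shrink the rectangle toward its corner $(c,c)$.

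Under (L), we may assume by symmetry that the segments are of the first kind. For $\beta<q$, put $m_q(\beta)=\int_\beta^q\mu(\alpha,\beta)\,d\alpha$. Choose $c$ as in (L) that is a Lebesgue point of $m_q$ for every rational $q>c$.

As $a\uparrow c$, the functions
$$b\longmapsto\frac{g(a,c,b)}{2(c-a)}$$
converge to $m_b(c)$ at every rational $b>c$. They are uniformly Lipschitz, so the convergence is uniform on $[c,c+\delta]$. The limit is positive for $c<b\le c+\delta$.

Hence there are numbers $d_n\downarrow0$ such that $g(a,c,b)>0$ whenever $0<c-a\le d_n$ and $c+\delta/n\le b\le c+\delta$. The union of these sets of ranges contains a staircase path converging to $(c,c)$. ∎

**Theorem 4.3.** *Let $\mu$ be a weighting function that is nonzero a.e.*

*(i) If $P_+$ and $P_-$ are both exposed, then some gap function takes both signs. In particular, $\mathcal P$ is a multi-loop operator with subloops of opposite orientations.*

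*(ii) If $P_-$ (resp. $P_+$) is not exposed, then there is a weighting function with the same sign pattern for which $g(a,c,b)>0$ (resp. $g(a,c,b)<0$) whenever $a<c<b$.*

*Consequently, a sign pattern that is nonzero a.e. forces multi-loop behavior if and only if $P_+$ and $P_-$ are both exposed.*

*Proof.* (i) Suppose that no gap function takes both signs. Then there is no balanced range. Apply Lemma 4.2 to $\mu$ and to $-\mu$. The two paths contain no nontrivial flat range, so their endpoints are shrinkable in any compact interval containing both paths. By our supposition, one endpoint has $\mathbb A>0$ and the other has $\mathbb A<0$. This contradicts Proposition 3.7.

(ii) Suppose that $P_-$ is not exposed. Let $w=e^{-|\alpha|-|\beta|}$, and write $w(M)=\iint_Mw$. For a nonempty rectangle $R=\Omega(a,c,b)$, put $\rho(R)=w(R\cap P_+)/w(R)$. This number is positive because (R) fails for $P_-$. Define
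$$\varphi(\alpha,\beta)=\inf\{\rho(R)\mid(\alpha,\beta)\in R\}.$$
The rectangles are open, so $\varphi$ is upper semicontinuous. We claim that $\varphi>0$ a.e.

For rational $q$ and $\beta<q$, let $m_q(\beta)=\int_\beta^q(w\mathbf 1_{P_+})(\alpha,\beta)\,d\alpha$. Since (L) fails for $P_-$, almost every $\beta$ is a Lebesgue point of $m_q$ with $m_q(\beta)>0$, for all rational $q>\beta$. The analogous statement for vertical segments holds for almost every $\alpha$.

Fix such a point $(\alpha,\beta)$. Suppose that rectangles $R_n=\Omega(a_n,c_n,b_n)$ contain it and satisfy $\rho(R_n)\to0$. Passing to a subsequence, let $(a_n,c_n,b_n)\to(a,c,b)$, where $a$ and $b$ may be infinite.

If $a<c<b$, then $w(\Omega(a,c,b)\cap P_+)=0$, which contradicts the failure of (R). Otherwise $a=c=\beta$ or $c=b=\alpha$. In the first case, fix a rational $q\in(\beta,\alpha)$. For large $n$,
$$w(R_n\cap P_+)\ge\int_{a_n}^{c_n}m_q-(c_n-a_n)^2,\qquad w(R_n)\le2(c_n-a_n).$$
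Hence $\liminf\rho(R_n)\ge m_q(\beta)/2>0$, a contradiction. The second case is symmetric. This proves the claim.

Now set
$$\tilde\mu=w\mathbf 1_{P_+}-\tfrac12\varphi\,w\mathbf 1_{P_-}.$$
This function has the sign pattern of $\mu$. For every nonempty rectangle $R=\Omega(a,c,b)$,
$$\iint_R\tilde\mu\ge w(R\cap P_+)-\tfrac12\rho(R)\,w(R)=\tfrac12w(R\cap P_+)>0 .$$
By (1), all gaps are positive. The case of $P_+$ follows by changing signs. ∎

**Example 4.4.** Let $\mu<0$ on the quadrant $\beta<0<\alpha$ and $\mu>0$ elsewhere. Both $P_+$ and $P_-$ satisfy (R), so every weighting function with these signs produces a loop with subloops of opposite orientations. There is no negative range, however. By Theorem 3.8(ii), the magnitudes can be chosen so that every loop has positive signed area. The two classifications are therefore different.

## V. Conclusion

For Preisach weighting functions that are measurable and bounded on bounded sets, a sign pattern guarantees butterfly behavior exactly when it has a positive and a negative input range. For patterns that are nonzero almost everywhere, multi-loop behavior is guaranteed exactly when both sign domains are exposed. For the remaining patterns in each class, the magnitudes can be chosen to exclude the behavior, although other choices may still produce it. We have not treated weighting functions that are unbounded near the line $\alpha=\beta$, nor the multi-loop classification for patterns that vanish on a set of positive measure.
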